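# Stable Autonomy in Mixed Decomposition of Nondegenerate Linear Programs: —One Quota per Resource versus Two—

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed decomposition of a block angular linear program, the center guides each subdivision by quotas on some linking resources and by prices on the others. With a suitable pattern and exact signals, every subdivision finds its part of the system optimum by itself. This paper asks how much the best such pattern must amplify small errors in the signals. We consider programs with $m$ linking resources, all binding at a primal and dual nondegenerate optimum. The optimal allocation is assumed to have local Euclidean sensitivity at most $\kappa$ to the supplies. If each resource carries at most one quota, as in the method of Ahn and Rhee, the worst-case amplification is $\kappa^{\Theta(m)}$ for $\kappa\ge4$ and $m\ge4$. If each resource may carry $k\ge2$ quotas, it is $m^{\Theta(1+\log\kappa/\log k)}$, provided $m$ exceeds a constant multiple of $k^3$. For fixed $\kappa\ge4$, a second quota per resource thus turns exponential amplification into polynomial amplification, while the total number of quotas stays the same. The good patterns depend on the optimal basis, and we prove their existence without giving an efficient construction. An example illustrates the difference.

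## 1. Introduction

Soon after Dantzig and Wolfe [8] introduced price directive decomposition, Baumol and Fabian [6] showed that even optimal prices may fail to lead subdivisions to the system optimum. Mixed approaches, such as those of Obel [17] and Mahey [13], supplement prices with quotas. Ahn and Rhee [1] let the center choose between a price and a quota for each pair of a resource and a subdivision. In the version they develop, the producer of a resource receives a quota and its users receive a price. They emphasize the resulting *autonomy*, that is, the compatibility of local decisions with the system optimum.

Autonomy is a property of exact signals. The convergence argument of [1], however, supplies exact signals only in the limit, and real signals are rounded. This leads to our question. *If the system as a whole is insensitive to small disturbances, is there an autonomous pattern that is also insensitive to them, and how many quotas must it place on one resource?*

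That one quota per resource suffices for exact autonomy at a nondegenerate optimum follows from Laplace's expansion of a determinant. We do not claim this fact; see [13] for mixed allocation as a means of decentralization. The quantitative question is closest to work on selecting well-conditioned submatrices:

1) For a single matrix under a cardinality constraint, polynomial bounds are known [3], [12], [16]. Applied to each subdivision separately, they do not limit the number of quotas on a resource.

2) Under partition constraints, determinants can be controlled within exponential factors [2], [10]. This will give our exponential upper bound.

3) For the smallest eigenvalue under partition constraints, there are existence results for short vectors [14], an approximation scheme in fixed dimension [7], and hardness results [4]. In our problem the dimension grows and the vectors need not be short.

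To our knowledge, neither the exponential lower bound for one quota nor the polynomial upper bound for two has been obtained before.

To formulate the question, let there be $N$ subdivisions and $m$ scalar linking resources. Let $A_{ij}$ be row $i$ of the matrix $A_j$. The system problem is

$$(P)\qquad \text{Minimize }\sum_j c_jx_j\quad\text{subject to}\quad \sum_jA_jx_j\le b,\qquad T_jx_j=t_j,\quad x_j\ge0\ \text{ for all }j.$$

We call $(P)$ *regular* if it has an optimal basis that contains no slack of a linking row and whose basic variables and nonbasic reduced costs are all positive. The optimal activities $x_j^*$, resource prices $p^*>0$ and local multipliers $\tau_j^*$ are then unique. All programs below are regular.

A *pattern* $Q$ is a set of pairs $(i,j)$, each indicating that subdivision $j$ receives a quota on resource $i$. Put $Q_j=\{i:(i,j)\in Q\}$, and let $a_i(Q)$ be the number of quotas on resource $i$. The *load* of $Q$ is $\max_i a_i(Q)$. Subdivision $j$ solves

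$$(S_j)\qquad \text{Minimize }\Big(c_j+\sum_{i\notin Q_j}p_iA_{ij}\Big)x_j\quad\text{subject to}\quad A_{ij}x_j\le q_{ij}\ (i\in Q_j),\quad T_jx_j=t_j,\quad x_j\ge0.$$

The subproblems $(PRS)$ of [1] form a pattern of load one. The *exact signals* are $p=p^*$ and $q_{ij}=A_{ij}x_j^*$. We call $Q$ *autonomous* if, under exact signals, each $(S_j)$ has $x_j^*$ as its only primal solution and $(p^*_{Q_j},\tau_j^*)$ as its only dual solution.

Let $D_j$ consist of the vectors $\xi$ that are supported on the basic activities of subdivision $j$ and satisfy $T_j\xi=0$. Then $V_j=A_jD_j$ is the space of changes in resource use that these activities permit. Nonsingularity of the optimal basis implies that $A_j$ is injective on $D_j$ and that

$$\mathbb R^m=V_1\oplus\cdots\oplus V_N .$$

A small change $\Delta b$ in supplies changes the optimal resource uses by the unique $y_j\in V_j$ with $\sum_jy_j=\Delta b$. We say that $(P)$ has *sensitivity at most $\kappa$* if

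$$\sum_j\|y_j\|^2\le\kappa^2\Big\|\sum_jy_j\Big\|^2\qquad\text{for all }y_j\in V_j. \tag{1}$$

Norms are Euclidean unless marked otherwise, and the units of the resources are fixed. The *amplification* of a pattern is

$$\Gamma(Q)=\max_j\ \sup_{0\ne y\in V_j}\frac{\|y\|}{\|y_{Q_j}\|},$$

where a zero denominator gives $\infty$ and spaces $V_j=\{0\}$ are ignored. Finally, $\Gamma_k(m,\kappa)$ denotes the least amplification of an autonomous pattern of load at most $k$, in the worst case over regular programs with $m$ resources and sensitivity at most $\kappa$.

Section 2 explains the meaning of $\Gamma$ and treats $k=1$. Section 3 treats $k\ge2$. Section 4 gives an example, and an inequality for polynomials is proved in the Appendix.

## 2. Patterns with One Quota per Resource

We first reduce the question to one about the spaces $V_j$.

**Lemma 1.** A pattern is autonomous if and only if $y\mapsto y_{Q_j}$ is a bijection from $V_j$ to $\mathbb R^{Q_j}$ for every $j$. In that case let $Y_j$ be its inverse, so that $\Gamma(Q)=\max_j\|Y_j\|$. Under sufficiently small signal errors $\Delta q_j$ and $\Delta p$, the resource use of subdivision $j$ changes by exactly $Y_j\Delta q_j$. The multipliers of its quotas change by at most $\|Y_j\|\,\|\Delta p\|$.

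**Proof.** Under exact signals, $x_j^*$ and $(p^*_{Q_j},\tau_j^*)$ are strictly complementary solutions of $(S_j)$. The primal solutions are therefore the nonnegative points $x_j^*+\xi$ with $\xi\in D_j$ and $(A_j\xi)_{Q_j}=0$. Since basic activities are positive, primal uniqueness is equivalent to injectivity.

By strict complementarity again, dual uniqueness is equivalent to linear independence of the quota rows and the rows of $T_j$, restricted to the basic activities. The restricted rows of $T_j$ are independent, because the basis of $(P)$ is nonsingular. The condition thus says that no nonzero combination of quota rows vanishes on $D_j$, which is surjectivity.

When both conditions hold, the basic activities form a primal and dual nondegenerate optimal basis of $(S_j)$, which remains optimal under small errors. The change in resource use lies in $V_j$ and equals $\Delta q_j$ on $Q_j$, so it is $Y_j\Delta q_j$. Let $\Delta\pi$ be the change in the quota multipliers. The row vector equal to $\Delta\pi$ on $Q_j$ and to $\Delta p$ elsewhere annihilates $V_j$. Multiplying it by $Y_j$ gives the last assertion. ///

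In particular, every autonomous pattern has exactly $\sum_j\dim V_j=m$ quotas.

**Lemma 2.** Every direct sum decomposition of $\mathbb R^m$ arises from a regular program.

**Proof.** Let the columns of $A_j$ be a basis of $V_j$. Impose $0\le x_j\le 2\cdot\mathbf 1$ by means of local slacks, and put $c_j=-\mathbf 1^TA_j$ and $b=\sum_jA_j\mathbf 1$. The activities and local slacks form a basis in which all basic variables and all resource prices equal one. ///

Next we describe a way of averaging over patterns, in the manner of volume sampling [3], [16]. Let the columns of $B_j$ be any basis of $V_j$, and let $B_j[Q_j]$ consist of the rows indexed by $Q_j$. Call $Q$ *square* if $|Q_j|=\dim V_j$ for all $j$. Put

$$w(Q)=\prod_j\det(B_j[Q_j])^2$$

for square patterns, with empty determinants equal to one, and $w(Q)=0$ otherwise. Thus $Q$ is autonomous exactly when $w(Q)>0$. For such $Q$, let $F(Q)$ be the sum of the squared entries of all the $Y_j$. Then $\Gamma(Q)^2\le F(Q)$. For a set $R$ of $m-1$ pairs, put $W(R)=\sum_{f\notin R}w(R+f)$, where $+$ and $-$ denote insertion and removal of a pair.

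**Lemma 3.** If $w(Q)>0$, then $w(Q)F(Q)=\sum_{e\in Q}W(Q-e)$.

**Proof.** We have $Y_j=B_jB_j[Q_j]^{-1}$. Let $e=(l,j)\in Q$. The entry $(Y_j)_{il}$ is zero for $i\in Q_j\setminus\{l\}$. For every other $i$, Cramer's rule shows that its square is $w(Q-e+(i,j))/w(Q)$. Sum over $i$ and $e$. ///

By the Cauchy–Binet formula, the generating polynomial of the weights is

$$g(z)=\sum_Qw(Q)\prod_iz_i^{a_i(Q)}=\prod_j\det\big(B_j^T\operatorname{diag}(z)B_j\big).$$

It is homogeneous of degree $m$ and has nonnegative coefficients. It is also *stable*, meaning that it has no zero with all $\operatorname{Im}z_i>0$. Indeed, at such a point each matrix in the product has a positive definite imaginary part.

If each $B_j$ has orthonormal columns, (1) says that all singular values of $B=[B_1,\dots,B_N]$ are at least $1/\kappa$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Hence

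$$g(z)\ge\det\big(B^T\operatorname{diag}(z)B\big)\ge\kappa^{-2m}z_1\cdots z_m\qquad(z>0). \tag{2}$$

**Theorem 1.** For $m\ge4$ and $\kappa\ge2$,

$$2(\kappa/2)^{\lfloor m/2\rfloor-1}\le\Gamma_1(m,\kappa)\le(2\kappa)^m .$$

The lower bound holds in a program with two subdivisions, for every pattern of load at most one.

**Proof.** First we show the upper bound, using orthonormal $B_j$. Gurvits [10] proved the following. If a stable polynomial $g$ in $m$ variables is homogeneous of degree $m$ and has nonnegative coefficients, then its coefficient of $z_1\cdots z_m$ is at least

$$\frac{m!}{m^m}\,\inf_{z>0}\frac{g(z)}{z_1\cdots z_m}.$$

By (2), the autonomous patterns of load one therefore have total weight at least $\exp(-m)\kappa^{-2m}$.

A set $R$ of $m-1$ pairs lies in at most one such pattern, since both the missing resource and the missing subdivision are determined. By Lemma 3, the sum of $w(Q)F(Q)$ over these patterns is at most $\sum_RW(R)=m\,g(\mathbf 1)=m$. One of them thus has

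$$F(Q)\le m\exp(m)\kappa^{2m}\le(2\kappa)^{2m}.$$

For the lower bound, put $n=\lfloor m/2\rfloor$ and $K=\kappa/2\ge1$. Label $2n$ resources $(t,+)$ and $(t,-)$ for $t=1,\dots,n$. With the convention $x_{n+1}=0$, define

$$V_1=\{y:\ y_{t,\pm}=x_t\pm Kx_{t+1},\ x\in\mathbb R^n\},\qquad V_2=\{y:\ y_{t,+}+y_{t,-}=0\text{ for all }t\}.$$

If $m$ is odd, add the remaining coordinate direction to $V_2$; it plays no further part.

Use the orthonormal coordinates $s_t=(y_{t,+}+y_{t,-})/\sqrt2$ and $r_t=(y_{t,+}-y_{t,-})/\sqrt2$, and write $s'=(s_2,\dots,s_n,0)$. A vector $(s,r)$ splits uniquely as $(s,Ks')+(0,r-Ks')$ in $V_1\oplus V_2$. Each part has squared norm at most $(1+K^2)\|(s,r)\|^2$. The sensitivity is therefore at most $\sqrt{2(1+K^2)}\le\kappa$, and Lemma 2 supplies a program.

Let $Q$ have load at most one. If $Q_2$ misses both resources of some pair, then $\Gamma(Q)=\infty$. Otherwise there are signs $\sigma_t$ such that $(t,-\sigma_t)\notin Q_1$ for every $t$. Put $x_n=1$ and $x_t=-\sigma_tKx_{t+1}$ for $t<n$. The corresponding $y\in V_1$ has $y_{t,\sigma_t}=0$ for $t<n$, so $\|y_{Q_1}\|\le1$. But $|y_{1,-\sigma_1}|=2|x_1|=2K^{n-1}$. ///

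## 3. Patterns with Two or More Quotas per Resource

Fix an integer $k\ge2$ and a program of sensitivity at most $\kappa$. Put

$$\mu=\frac{5k}{8},\qquad \beta=\max\Big\{\frac12,\ \frac{6\ln\kappa}{\ln k}\Big\}.$$

If a pattern is drawn with probability proportional to $w(Q)\prod_iu_i^{a_i(Q)}$, the expected number of quotas on resource $i$ is

$$\ell_i(u)=u_i\,\partial_ig(u)/g(u).$$

We first discount the congested resources until each expectation is at most $\mu$. We then pass from expected loads to actual loads.

**Selection Procedure**

*Step 0.* Form $g$ from orthonormal bases of the $V_j$.

*Step 1.* Choose $u\in(0,1]^m$ minimizing $\ln g(u)-\mu\sum_i\ln u_i$, and put $U=\operatorname{diag}(u)$.

*Step 2.* Among autonomous patterns of load at most $k$, choose one that minimizes $F$ computed for the spaces $U^{1/2}V_j$.

Step 1 is a one-sided variant of the scaling used by Forster [9]. The next lemma shows that, for fixed $\kappa$, its discounts are only polynomially small.

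**Lemma 4.** The minimum in Step 1 is attained. Any minimizer satisfies $\ell_i(u)\le\mu$ and $u_i^{-1/2}\le(m+1)^\beta$ for all $i$.

**Proof.** By (2), the objective is at least $-2m\ln\kappa+(\mu-1)\sum_i\ln(1/u_i)$. Since $\mu>1$, a minimizer exists. The first order conditions give $\ell_i\le\mu$, with equality whenever $u_i<1$. Homogeneity gives $\sum_i\ell_i=m$.

Rotate the orthonormal basis of each $V_j$ so that $B_j^TUB_j$ is diagonal. This leaves $g$ unchanged. For column $r$ of $B$, put

$$\lambda_r=\sum_iu_iB_{ir}^2,\qquad \theta_{ri}=u_iB_{ir}^2/\lambda_r.$$

Differentiating the determinants gives $\ell_i=\sum_r\theta_{ri}$. Also $\sum_i\theta_{ri}=1$ and $\sum_i\theta_{ri}/u_i=1/\lambda_r$. With $\gamma=1/(2\beta)\in(0,1]$, we obtain

$$\sum_i\ell_iu_i^{-\gamma}\ \le\ \sum_r\lambda_r^{-\gamma}\ \le\ \operatorname{tr}\big[(B^TUB)^{-\gamma}\big]\ \le\ \kappa^{2\gamma}\sum_iu_i^{-\gamma}. \tag{3}$$

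The first inequality is concavity of $x^\gamma$. The second is convexity of $x^{-\gamma}$, since the $\lambda_r$ are the diagonal entries of $B^TUB$. The third holds because $B^TUB$ has the same eigenvalues as $U^{1/2}BB^TU^{1/2}\succeq\kappa^{-2}U$.

Now $\kappa^{2\gamma}\le k^{1/6}\le(1+\mu)/2$. The last inequality holds at $k=2$ because $(9/8)^6>2$, and for larger $k$ by comparing derivatives. Put $S=\sum_i(u_i^{-\gamma}-1)$. By the first order conditions, the left side of (3) equals $\mu S+m$. Therefore

$$\mu S+m\le\tfrac12(1+\mu)(S+m),$$

which gives $S\le m$. Every term of $S$ is nonnegative, so $u_i^{-\gamma}\le m+1$. ///

**Lemma 5.** Let $k\ge2$, and let $\varphi$ be a stable polynomial with nonnegative coefficients such that $\partial_i\varphi(\mathbf 1)/\varphi(\mathbf 1)\le5k/8$ for all $i$. Put $h=\prod_i(1+10\,\partial_i)^k\varphi$. Then $h(0)>0$ and

$$\frac{\partial_ih(0)}{h(0)}\le\frac{\partial_i\varphi(\mathbf 1)}{\varphi(\mathbf 1)}\qquad\text{for all }i.$$

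The proof is given in the **Appendix**. We can now establish the main upper bound.

**Theorem 2.** Let $k\ge2$. Every regular program with $m$ resources and sensitivity at most $\kappa$ has an autonomous pattern $Q$ of load at most $k$ with

$$\Gamma(Q)\le\sqrt{10k}\;m\,(m+1)^{\max\{1/2,\ 6\ln\kappa/\ln k\}}.$$

**Proof.** Take $u$ from Lemma 4. Let $\tilde w,\tilde W,\tilde F$ be the quantities of Section 2 formed from the matrices $U^{1/2}B_j$. Scaling rows does not change which patterns have positive weight. The new generating polynomial is $\varphi(z)=g(u_1z_1,\dots,u_mz_m)$, and $\partial_i\varphi(\mathbf 1)/\varphi(\mathbf 1)=\ell_i(u)\le\mu$. Thus Lemma 5 applies.

For any set $R$ of pairs, define

$$\omega(R)=\prod_i10^{a_i(R)}\,a_i(R)!\binom{k}{a_i(R)}.$$

This weight is positive exactly when $R$ has load at most $k$, and $\omega(R+e)\le10k\,\omega(R)$. Applying the differential operator to each monomial gives

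$$h(0)=\sum_Q\omega(Q)\tilde w(Q),\qquad \sum_i\partial_ih(0)=\sum_Q\tilde w(Q)\sum_{f\in Q}\omega(Q-f)=\sum_R\omega(R)\tilde W(R).$$

By Lemma 5, $h(0)>0$ and the last sum is at most $h(0)\sum_i\ell_i=m\,h(0)$.

A set of $m-1$ pairs lies in at most $m$ square patterns, since the missing subdivision is determined. Lemma 3 therefore yields

$$\sum_{Q:\,\tilde w(Q)>0}\omega(Q)\tilde w(Q)\tilde F(Q)\le10km\sum_R\omega(R)\tilde W(R)\le10km^2h(0).$$

Some $Q$ with $\omega(Q)\tilde w(Q)>0$ thus has $\tilde F(Q)\le10km^2$. This pattern is autonomous and has load at most $k$. For $y\in V_j$, Lemma 4 gives

$$\|y\|\le(m+1)^\beta\|U^{1/2}y\|\le\sqrt{10k}\,m(m+1)^\beta\|(U^{1/2}y)_{Q_j}\|.$$

The last norm is at most $\|y_{Q_j}\|$, because $u\le\mathbf 1$. ///

The sensitivity appears in the exponent of this bound. We next show that this cannot be avoided.

**Theorem 3.** There is an absolute constant $C\ge1$ with the following property. Let $k\ge2$ and $d\ge1$ be integers, $m\ge(Ck)^{2d+1}$, and $\kappa\ge\sqrt{Ck}$. Then some regular program with $m$ resources, at most $Ck$ subdivisions and sensitivity at most $\kappa$ has

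$$\Gamma(Q)\ge\big(\kappa/\sqrt{Ck}\big)^d$$

for every pattern of load at most $k$.

**Proof.** We use Kashin's theorem [11]: there is an absolute $c_0\in(0,1]$ such that, for every $n$, some $n$-dimensional subspace $H\subset\mathbb R^{2n}$ satisfies $\|\eta\|_1\ge c_0\sqrt{2n}\,\|\eta\|$ for all $\eta\in H$.

Put $\alpha=c_0^2/4$ and $L=2/c_0$. Let $Z$ be a set of at most $2\alpha n$ coordinates. For $\eta\in H$, the Cauchy–Schwarz inequality gives $\|\eta_Z\|_1\le(c_0/2)\sqrt{2n}\|\eta\|$, and hence $\|\eta_{Z^c}\|\ge\|\eta\|/L$. The adjoint of this restriction map is the orthogonal projection from $\mathbb R^{Z^c}$ to $H$. That projection therefore has a right inverse of norm at most $L$. Consequently,

$$\text{for each }\eta\in H\text{ there is }\zeta\in H^\perp\text{ with }(\eta+\zeta)_Z=0\text{ and }\|\zeta\|\le L\|\eta\|. \tag{4}$$

*Construction.* Put $N=\lceil2k/\alpha\rceil$, $M=N+1$ and $K=\kappa/\sqrt M$. Choose $C$ so that $16L^2M\le Ck$ for all $k$. Then $K\ge1$. We number the subdivisions $0,1,\dots,N$.

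Form levels $t=0,\dots,2d$, where level $t$ has $2M^t$ resources. They use at most $M^{2d+1}\le m$ resources in all. Split the coordinate space of level $t$ as $H_t\oplus H_t^\perp$, with $H_t$ as in Kashin's theorem. Since $N\sum_{s<t}M^s<M^t$, there are linear isometric embeddings

$$I_{jts}:H_s^\perp\to H_t\qquad(1\le j\le N,\ 0\le s<t\le2d)$$

with mutually orthogonal ranges. Let $E_j$ be the sum of the ranges belonging to $j$. Let $V_0$ be the orthogonal complement of $E_1+\dots+E_N$ in $\mathbb R^m$; it contains every $H_s^\perp$. Define linear maps $\Phi_j:E_j\to V_0$ and spaces $V_j$ by

$$\Phi_jI_{jts}\zeta=K2^{s-t}\zeta,\qquad V_j=\{\eta+\Phi_j\eta:\eta\in E_j\}.$$

*Sensitivity.* Since $\sum_{t>s}4^{s-t}\le1/3$, the Cauchy–Schwarz inequality gives $\|\Phi_j\|^2\le K^2/3$. Write any $v\in\mathbb R^m$ orthogonally as $v_0+\sum_j\eta_j$, with $v_0\in V_0$ and $\eta_j\in E_j$. Its unique decomposition along $V_0,\dots,V_N$ is

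$$y_0=v_0-\sum_j\Phi_j\eta_j,\qquad y_j=\eta_j+\Phi_j\eta_j.$$

We have $\|y_0\|^2\le(1+NK^2/3)\|v\|^2$ and $\sum_{j\ge1}\|y_j\|^2\le(1+K^2/3)\|v\|^2$. As $2+MK^2/3\le MK^2=\kappa^2$, condition (1) holds. Lemma 2 supplies a program.

*Amplification.* Let $Q$ have load at most $k$. Call a subdivision $j\ge1$ *thin* at level $t$ if it has at most $2\alpha M^t$ quotas there. At each level, at most $k/\alpha\le N/2$ of these subdivisions fail to be thin. Some $j$ is therefore thin at $d+1$ levels $t_0<\dots<t_d$.

Since $2\alpha<1$, there is a unit vector $\zeta_0\in H_{t_0}^\perp$ vanishing on $Q_j$. For $r=1,\dots,d$, put

$$\eta_r=K^{-1}2^{t_r-t_{r-1}}I_{j\,t_r\,t_{r-1}}\zeta_{r-1},$$

so that $\eta_r+\zeta_{r-1}\in V_j$. If $r<d$, use (4) to choose $\zeta_r\in H_{t_r}^\perp$ such that $\eta_r+\zeta_r$ vanishes on $Q_j$ and $\|\zeta_r\|\le L\|\eta_r\|$.

The vector $y=\sum_{r=1}^d(\eta_r+\zeta_{r-1})$ lies in $V_j$. Its part at level $t_0$ is $\zeta_0$, so $\|y\|\ge1$. On $Q_j$ it agrees with $\eta_d$, and

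$$\|\eta_d\|\le2^{t_d-t_0}L^{d-1}K^{-d}\le(4L/K)^d\le\big(\sqrt{Ck}/\kappa\big)^d .$$

This proves the theorem. ///

**Corollary.** For $k\ge2$, $\kappa\ge1$ and $m\ge(Ck)^3$,

$$\Gamma_k(m,\kappa)=m^{\Theta(1+\ln\kappa/\ln k)},$$

with absolute implied constants.

**Proof.** The upper bound follows from Theorem 2 and $k\le m$.

Suppose $\kappa\ge Ck$, and take the largest $d$ allowed in Theorem 3. Then $\ln m/\ln(Ck)<2d+3\le5d$ and $\kappa/\sqrt{Ck}\ge\sqrt\kappa$. Hence $\ln\Gamma_k(m,\kappa)\ge\ln m\,\ln\kappa/(10\ln(Ck))$, which has the required order.

If $\kappa<Ck$, then $1+\ln\kappa/\ln k$ is bounded by an absolute constant. Take $V_1=\operatorname{span}(\mathbf 1)$ and $V_2=V_1^\perp$. The sensitivity is one, and an autonomous pattern has $|Q_1|=1$, so $\Gamma(Q)\ge\sqrt m$. ///

**Remarks**

1. The pattern of Theorem 2 has $m$ quotas, exactly as many as $(PRS)$. When $k=2$, each resource with two quotas is offset by one guided by price alone. The improvement comes from the freedom, proposed in [1], to choose the signal separately for each resource and subdivision.

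2. The bound of Theorem 2 does not involve the number of subdivisions or the sizes of their local models.

3. For no fixed $k$ is $\Gamma_k(m,\kappa)$ bounded by a polynomial in $m$ and $\kappa$ jointly. To see this, fix $d$ above the degree of the polynomial, fix an admissible $m$, and let $\kappa$ grow in Theorem 3.

## 4. Illustrative Example

Take $K=2$ and $n\ge2$ in the construction of Theorem 1. Subdivision 1 controls $x$ and subdivision 2 controls $v$:

$$\begin{array}{lrll}
\text{Minimize}&-2(x_1+\dots+x_n)\\
\text{subject to}&x_t+2x_{t+1}+v_t&\le4&(t,+),\ t<n\\
&x_t-2x_{t+1}-v_t&\le-2&(t,-),\ t<n\\
&x_n+v_n&\le2&(n,+)\\
&x_n-v_n&\le0&(n,-)\\
\text{and}&0\le x_t,\ v_t&\le2.
\end{array}$$

All optimal activities and prices equal one, and the sensitivity is at most $\sqrt{10}$.

Pattern I gives the quotas on all $(t,-)$ to subdivision 1 and those on all $(t,+)$ to subdivision 2. Pattern II moves a single quota of subdivision 1 from $(n,-)$ to $(1,+)$. Both patterns are autonomous. Table 1 shows the response to a small error $\varepsilon$ in the quota by which they differ.

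**Table 1. Response $\Delta x_t/\varepsilon$ for $n=6$**

| Pattern | Load | Quota in error | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ | $t=6$ |
|---|---|---|---|---|---|---|---|---|
| I | 1 | $(6,-)$ | 32 | 16 | 8 | 4 | 2 | 1 |
| II | 2 | $(1,+)$ | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 | 1/64 |

Under Pattern I, the error $\varepsilon=2^{1-n}$ moves $x_1$ to its upper bound and overdraws resource $(1,+)$ by half its supply. For $n=30$ this error is below $2\times10^{-9}$. No other pattern of load one helps, since each has amplification at least $2^n$.

Under Pattern II, let a change $\xi$ in $x$ produce the change $y\in V_1$. Using $(a-2b)^2\ge2b^2-a^2$, we find

$$\|y_{Q_1}\|^2=2\xi_1^2+8\xi_2^2+\sum_{t=2}^{n-1}(\xi_t-2\xi_{t+1})^2\ge\|\xi\|^2\ge\|y\|^2/10.$$

For subdivision 2 the ratio $\|y\|/\|y_{Q_2}\|$ is $\sqrt2$. Pattern II thus has amplification at most $\sqrt{10}$ for every $n$.

## 5. Conclusion

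We have studied how autonomy in a regular block angular program responds to small errors in the center's signals. For fixed sensitivity $\kappa>2$, one quota per resource can force exponential amplification, whoever holds the quotas. Two quotas per resource always allow polynomial amplification. For $k\ge2$ quotas and $m\ge(Ck)^3$, we have determined the worst-case exponent up to absolute constant factors.

Two questions remain open. Step 2 of the selection procedure is a finite search, and we do not know whether a pattern meeting the bound of Theorem 2 can be found in polynomial time. We also do not know whether one quota per resource allows polynomial amplification when $\kappa=1$, that is, when the spaces $V_j$ are mutually orthogonal.

## Appendix

We prove Lemma 5. The argument adapts the multivariate barrier method of Marcus, Spielman and Srivastava [14] so that the evaluation point moves toward the zeros. The one-variable shift in part (b) is the lower barrier step of [5] and [15], which we reprove for completeness. As before, $\mu=5k/8$.

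**Proof.** (a) *Stability.* Let $\varphi$ be stable, and let all $\operatorname{Im}z_l>0$. Factoring $\varphi$ in the variable $z_i$ expresses $\partial_i\varphi/\varphi$ as a sum of terms $1/(z_i-\zeta)$ with $\operatorname{Im}\zeta\le0$. This sum is either empty or has negative imaginary part. Hence

$$\operatorname{Im}(\partial_i\varphi/\varphi)\le0, \tag{5}$$

and $(1+10\,\partial_i)\varphi$ is stable. In one variable, $1+10\,\partial$ therefore preserves the class of real polynomials with only real roots.

(b) *A shift in one variable.* Put $\rho=1/\mu$ and $\delta=1/(\mu+1/10)<\rho$. Let $f$ be nonconstant and real-rooted, with positive leading coefficient, and put $r=f/f'$. For $x$ to the right of all roots, let $\sigma_n=\sum_\zeta(x-\zeta)^{-n}$, summed over the roots with multiplicity. Then

$$r=1/\sigma_1,\qquad r'=\sigma_2/\sigma_1^2\in(0,1],\qquad r''=2(\sigma_2^2-\sigma_1\sigma_3)/\sigma_1^3\le0 .$$

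Call $x$ *safe* for $f$ if it exceeds all roots and $r(x)\ge\rho$. All roots are then at most $x-\rho$, and every point to the right of $x$ is also safe.

We claim that if $x$ is safe for $f$, then $x-\delta$ is safe for $\hat f=f+10f'$. Both $f$ and $f'$ are positive on $[x-\delta,\infty)$, so $\hat f$ has no root there. At $x-\delta$,

$$\frac{\hat f'}{\hat f}=\frac1r-\frac{10r'}{r(r+10)}.$$

If $r\ge\rho$ at this point, the expression is at most $1/\rho$. Otherwise concavity gives

$$r'\ge\frac{\rho-r}{\delta}=\frac{(\rho-r)(\rho+10)}{10\rho}.$$

The subtracted term is then at least $(\rho-r)/(\rho r)=1/r-1/\rho$. This proves the claim.

(c) *An inequality in one variable.* For polynomials in $s$, define $\Lambda(f)=((1+10\,\partial)^kf)(0)$. Suppose $f\neq0$ is real-rooted, has nonnegative coefficients, and satisfies $f'(1)/f(1)\le\mu$. We show that

$$0<\Lambda(f)\le\Lambda(sf). \tag{6}$$

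Put $E=(1+10\,\partial)^{k-1}f$. Then $\Lambda(f)=E(0)+10E'(0)$, and the product rule gives $\Lambda(sf)=10kE(0)$. Since $E'(0)\ge0$, it suffices to prove $E(0)>0$ and $E'(0)/E(0)\le k-1/10$.

This is immediate if $f$ is constant. Otherwise $1$ is safe for $f$, so by (b) the point $x_0=1-(k-1)\delta$ is safe for $E$.

If $k\ge3$, then $k-1\ge\mu+1/10$, so $x_0\le0$. Thus $0$ is safe for $E$, which gives $E(0)>0$ and $E'(0)/E(0)\le\mu\le k-1/10$.

If $k=2$, then $x_0=7/27$ and $\rho=4/5$. All roots of $E$ are at most $x_0-\rho<0$, so $E(0)>0$. Since $E/E'$ has slope at most one,

$$\frac{E(0)}{E'(0)}\ge\frac45-\frac7{27}=\frac{73}{135}>\frac{10}{19}.$$

This completes the proof of (6).

(d) *Moving one coordinate.* Let $\psi$ be stable with nonnegative coefficients. Suppose $z\in\{0,1\}^m$ satisfies $z_i=1$, $\psi(z)>0$ and $\partial_i\psi(z)/\psi(z)\le\mu$. Put $\hat\psi=(1+10\,\partial_i)^k\psi$, and obtain $\hat z$ from $z$ by setting coordinate $i$ to zero. We claim that

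$$\hat\psi(\hat z)>0,\qquad\frac{\partial_l\hat\psi(\hat z)}{\hat\psi(\hat z)}\le\frac{\partial_l\psi(z)}{\psi(z)}\quad\text{for every }l,\text{ including }l=i. \tag{7}$$

Let $f(s)$ and $f_l(s)$ be the values of $\psi$ and $\partial_l\psi$ when coordinate $i$ of $z$ is replaced by $s$. Since $f(1)>0$, Hurwitz's theorem shows that $f$ has no zero in the open upper half-plane. Its coefficients are nonnegative, so its roots have the form $-\lambda$ with $\lambda\ge0$.

Taking limits in (5) gives $\operatorname{Im}(f_l/f)\le0$ in the upper half-plane. This sign condition excludes multiple poles and negative residues. It also forces the polynomial part of $f_l/f$ to be affine with nonpositive slope. A negative slope is impossible, since $f_l/f\ge0$ for $s>0$. Therefore

$$\frac{f_l(s)}{f(s)}=b_*+\sum_\lambda\frac{b_\lambda}{s+\lambda},\qquad b_\lambda\ge0,$$

where $b_*$ is a constant and the sum runs over the distinct roots of $f$.

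Each $e_\lambda=f/(s+\lambda)$ satisfies the hypotheses of (c), as does $f$ itself. Hence $\Lambda(f)>0$ and

$$\Lambda(f)=\Lambda(se_\lambda)+\lambda\Lambda(e_\lambda)\ge(1+\lambda)\Lambda(e_\lambda).$$

It follows that

$$\frac{\Lambda(f_l)}{\Lambda(f)}=b_*+\sum_\lambda b_\lambda\frac{\Lambda(e_\lambda)}{\Lambda(f)}\le b_*+\sum_\lambda\frac{b_\lambda}{1+\lambda}=\frac{f_l(1)}{f(1)}.$$

Since $\Lambda(f)=\hat\psi(\hat z)$ and $\Lambda(f_l)=\partial_l\hat\psi(\hat z)$, this is (7).

Finally, start from $\psi=\varphi$ and $z=\mathbf 1$, and apply (d) for $i=1,\dots,m$ in turn. Coefficients remain nonnegative, stability persists by (a), and the other hypotheses persist by (7). The process ends with the polynomial $h$ at the point $0$, which proves Lemma 5. ///
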